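# A Simple Approximation Algorithm for Two-Dimensional Vector Bin Packing

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-dimensional vector bin packing, vectors from $[0,1]^2$ must be distributed among as few bins as possible, so that the vectors in each bin sum to at most $(1,1)$. The main theorem of Bansal, Eliáš and Khan [2] states an asymptotic approximation ratio of $1+\ln(1.5)+\epsilon\approx 1.405+\epsilon$ for this problem. We give a short, self-contained proof. For every fixed $\epsilon>0$, our algorithm runs in deterministic polynomial time and in fact achieves the asymptotic ratio $4/3+\epsilon$, which Kulik, Mnich and Shachnai [9] obtained with a randomized algorithm. It glues small items into large ones, guesses the approximate contents of the optimal bins, finds pairs by matching and triples by local search, and repairs the bins that overflow. The algorithm solves no linear program, and the analysis uses no probability.

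## 1 Introduction

An instance $I$ of two-dimensional vector bin packing (2-VP) is a finite list of vectors in $[0,1]^2$, called *items*. A set of items is *feasible* if its sum is at most $1$ in both coordinates. A *packing* is a partition of $I$ into feasible sets, called *bins*, and $\mathrm{Opt}(I)$ is the least number of bins in a packing. One may think of the items as jobs that need processor time and memory, and of the bins as identical servers. An algorithm has *asymptotic approximation ratio* $\rho$ if it always uses at most $\rho\,\mathrm{Opt}(I)+o(\mathrm{Opt}(I))$ bins.

**Previous Results.** The linear grouping technique of Fernandez de la Vega and Lueker [7] gives asymptotic ratio $1+\epsilon$ in one dimension and $2+\epsilon$ in two. In two dimensions, ratios arbitrarily close to $1$ are impossible unless P = NP; see Woeginger [13] and the correction by Ray [11]. Bansal, Caprara and Sviridenko [1] reached $1+\ln 2+\epsilon$ with their Round & Approx framework, which samples bins from the configuration LP.

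Bansal, Eliáš and Khan [2] obtained $3/2+\epsilon$ from a resource augmentation scheme and the multi-budget matching algorithm of Chekuri, Vondrák and Zenklusen [4]. They combined this with Round & Approx to arrive at $1+\ln(1.5)+\epsilon$. Kulik, Mnich and Shachnai [9, Appendix A] report a flaw in the analysis of that last step. They recover the bound, and improve it to $4/3+\epsilon$, by iterative randomized rounding. Their proof is the only other one we know. It uses an approximation scheme for a configuration LP with matching-polytope constraints, the sampling procedure of [4], a structural lemma for fractional packings, and concentration bounds. It takes more than thirty pages in the full version.

**Our Results and Techniques.** We prove the following.

**Theorem 1.1.** *For every fixed $\epsilon>0$, a deterministic polynomial-time algorithm packs any 2-VP instance $I$ into at most $(4/3+\epsilon)\mathrm{Opt}(I)+O_\epsilon(1)$ bins.*

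Since $4/3<1+\ln(1.5)$, this implies the main theorem of [2] (Theorem 1.1 there). As in [2], the degree of the polynomial depends on $\epsilon$. We do not treat higher dimensions.

Two observations make the proof short. First, in two dimensions the small items can be eliminated before anything else is done. After this, an optimal bin has only constantly many possible approximate descriptions. Second, if we fill bins according to these descriptions, an overflowing bin with $h\ge2$ items can be repaired for about $1/(h-1)$ extra bins. For $h\ge4$ we can afford this. Thus exact sizes matter only for pairs and triples, where an ordinary perfect matching and a very simple local search suffice.

Several ingredients come from earlier work:

- From [2] we take the use of slack in one coordinate, the combination of a grid with linear grouping, and the idea of matching a prescribed number of items of each type.
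- The analysis in [9] also classifies bins by their number of large items, relaxes full bins into bins with slack, and charges an extra third of a bin to each pair. Our splitting step and final count are combinatorial versions of these arguments.
- Gluing small items appears, for example, in Epstein and Tassa [6] and Rothvoss [12]. Our grouping of them by slope is close in spirit to the refinement for small items in [9, Section 4.2.3].
- The rounding of a fractional assignment in Section 4 is the standard one of [10, 3], also used in [2]. The local search is the simplest case of that of Hurkens and Schrijver [8].

We prove everything we need from these sources.

**Organization of the paper.** Section 2 contains notation and tools. Section 3 divides the proof into three lemmas. These are proved in Sections 4, 5 and 6, and Section 6 ends with the algorithm and the proof of Theorem 1.1.

## 2 Preliminaries

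We write $v=(v^1,v^2)$ and compare vectors coordinatewise. Items with equal sizes are regarded as distinct. Zero items fit anywhere and are ignored.

Fix $\delta\in(0,1/8]$ such that $1/\delta$ is an even integer. A vector is *large* if some coordinate is at least $\delta$, and *small* otherwise. Adding the two coordinates shows that

$$\text{a collection of large vectors with sum at most }(1,1)\text{ has at most }2/\delta\text{ members.}\tag{2.1}$$

**Types and patterns.** A *rounding* of an instance of large items assigns to each item $v$ a large vector $\tilde v$ with $0\le\tilde v\le v$, called its *type*. Note that we round down. The *pattern* of a set $B$ of items is the multiset of their types. We call $B$, and also its pattern, *admissible* if $\sum_{v\in B}\tilde v\le(1,1)$. Every feasible set is admissible. By (2.1), if there are $O_\delta(1)$ types, then there are $O_\delta(1)$ admissible patterns.

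**Two classical facts.** We use only the following without proof.

1. In polynomial time one can find a perfect matching in a graph or determine that none exists (Edmonds [5]).
2. If a system consisting of $x\ge0$ and $r$ further linear equations or inequalities has a solution, then it has one with at most $r$ nonzero entries, namely a basic solution.

**Local search for set packing.** We also need a weak guarantee for finding disjoint sets.

**Lemma 2.1** (see [8])**.** *Suppose an explicitly given family of four-element sets contains $s$ pairwise disjoint members. Then at least $2s/5$ pairwise disjoint members can be found in polynomial time.*

*Proof.* Maintain a subfamily $\mathcal T$ of disjoint sets, initially empty. As long as possible, enlarge it by adding one set or by exchanging one set for two.

At the end, each of the $s$ disjoint sets meets a member of $\mathcal T$. At most $|\mathcal T|$ of them meet exactly one member. Otherwise two of them would meet the same member and no other, and could replace it. Each member of $\mathcal T$ meets at most four of the $s$ sets. Counting intersecting pairs gives $2s-|\mathcal T|\le4|\mathcal T|$. ∎

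## 3 Overview and Roadmap

Our first step removes the small items. We sort them by the ratio of their coordinates and glue consecutive ones together. This hardly increases the optimum.

**Lemma 3.1 (Gluing).** *Given $I$, we can compute in polynomial time an instance $J$ of large items with $\mathrm{Opt}(J)\le(1+4\delta)\mathrm{Opt}(I)+2$. Any packing of $J$ can be converted in polynomial time into a packing of $I$ with at most one more bin.*

Next we round $J$ to constantly many types. An admissible set may overflow when we return to the true sizes. However, removing any one item leaves slack $\delta$ in some coordinate of its rounded sum, and linear grouping can handle sets with such slack. If $h-1$ sets of size $h$ have the same pattern, the removed items can be chosen to share a single new bin.

**Lemma 3.2 (Repairing).** *Given an instance $J$ of large items, we can compute in polynomial time a rounding with $O_\delta(1)$ types and the following property. If $B_1,\dots,B_q\subseteq J$ are disjoint admissible sets, each with at least two items, then their union can be packed in polynomial time into at most*

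$$q+\sum_{i=1}^q\frac1{|B_i|-1}+4\delta\,\mathrm{Opt}(J)+O_\delta(1)$$

*bins.*

We can guess the patterns of an optimal packing and fill them with items of the right types. The repair then costs one extra bin for an overflowing pair, half a bin for a triple, and at most a third of a bin for a larger set. So it remains to choose the pairs and triples with some care.

**Lemma 3.3 (Filling).** *Let $J$ be an instance of large items with a rounding. Suppose we are given the patterns of a packing of $J$ into $m$ nonempty bins, of which $m_h$ have exactly $h$ items. In polynomial time we can partition $J$ into $m$ admissible sets, with $m_h$ sets of size $h$ for each $h$, such that*

1. *all sets of size one or two are feasible, and*
2. *at most $\frac23(m_2+m_3)$ sets of size three are infeasible.*

The extra cost is now at most a third of a bin per optimal bin, which gives the ratio $4/3$.

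## 4 Gluing the Small Items

In this section we prove Lemma 3.1.

**4.1 Construction of the blocks.** Call a small item *wide* if $v^1\ge v^2$, and *tall* otherwise. List the wide items in nonincreasing order of their *slope* $v^2/v^1$. Cut the list into consecutive *blocks*, closing each block as soon as its first coordinates sum to at least $\delta$. We identify a block $b$ with the sum of its items, so

$$\delta\le b^1<2\delta,\qquad b^2\le b^1.$$

Do the same for the tall items, with the coordinates exchanged.

Let $J$ consist of the large items of $I$ and all the blocks. The items left over at the ends of the two lists sum to less than $2\delta$ in each coordinate, so they fit into one extra bin. It remains to bound $\mathrm{Opt}(J)$. The rest of this section is analysis only.

**4.2 Packing the blocks fractionally.** Fix a packing of $I$ into $m=\mathrm{Opt}(I)$ bins, and let $r_j$ be the sum of the small items in bin $j$. Set aside the first two wide blocks and the first two tall blocks, as far as they exist. We claim that the following system, in which $b$ ranges over the other blocks, has a solution:

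$$x\ge0,\qquad \sum_{j=1}^m x_{bj}=1\ \text{ for each } b,\qquad \sum_b x_{bj}\,b\le r_j\ \text{ for each } j.\tag{4.1}$$

Lay out the wide items in their sorted order along the real line, starting at $0$, with item $v$ occupying a half-open interval of length $v^1$. Let $f(y)$ be the slope of the item at position $y$. Let $X_j$ be the union of the intervals of the wide items in bin $j$. These items have sum $\int_{X_j}(1,f(y))\,dy$.

A wide block $b$ that was not set aside occupies an interval $[p,p+b^1)$ with $p\ge2\delta$. Let $Y_b$ be this interval shifted to the left by $2\delta$. Since $b^1<2\delta$, we have $Y_b\subseteq[0,p)$. On $Y_b$, therefore, $f$ is at least the slope of every item of $b$, and hence at least $b^2/b^1$.

Put $x_{bj}=|Y_b\cap X_j|/b^1$, where $|\cdot|$ denotes length. Then $\sum_jx_{bj}=1$. Since the intervals $Y_b$ are disjoint,

$$\sum_{b\text{ wide}}x_{bj}\,b=\sum_{b\text{ wide}}|Y_b\cap X_j|\cdot\Bigl(1,\frac{b^2}{b^1}\Bigr)\le\int_{X_j}(1,f(y))\,dy .$$

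So in each bin the wide blocks take no more room than the wide items did. The same argument applies to the tall blocks, and adding the two inequalities gives (4.1).

**4.3 Packing the blocks integrally.** If (4.1) involves $N$ blocks, it has $N+2m$ constraints besides $x\ge0$. It therefore has a solution with at most $N+2m$ nonzero entries. Each block needs at least one nonzero entry, so at most $2m$ blocks are split between bins.

Keep the large items of $I$ where they were, and put each unsplit block into its assigned bin. At most $2m+4$ blocks remain, counting those set aside. Any $1/(2\delta)$ blocks fit into one bin, so

$$\mathrm{Opt}(J)\le m+\lceil2\delta(2m+4)\rceil\le(1+4\delta)m+2 .$$

This proves Lemma 3.1. ∎

## 5 Rounding and Repairing

In this section we prove Lemma 3.2. Let $n=|J|$, which we may assume is positive. By (2.1), $n\le2\,\mathrm{Opt}(J)/\delta$.

**5.1 Rounding the items.** Put

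$$\alpha=\delta^2/2,\qquad c=(1/\alpha+1)^2,\qquad g=\lceil\delta^2n/c\rceil .$$

The *cell* of a vector $v$ is the pair $(\lfloor v^1/\alpha\rfloor,\lfloor v^2/\alpha\rfloor)$. There are $c$ cells. For each cell and each $\ell\in\{1,2\}$, sort the items of the cell by nondecreasing $\ell$-th coordinate. Cut this order into consecutive *$\ell$-groups* of $g$ items, the last of which may be smaller. Define $\tilde v^\ell$ to be the least $\ell$-th coordinate in the $\ell$-group of $v$.

Then $\tilde v\le v$, and $\tilde v$ lies in the same cell as $v$. Since $\delta$ is an integer multiple of $\alpha$, it follows that $\tilde v$ is large. Each cell has at most $\lceil n/g\rceil\le c/\delta^2$ groups for each $\ell$. Hence there are at most $c\,(c/\delta^2)^2=O_\delta(1)$ types.

**5.2 Packing sets with slack.** Say that a set $B$ *has slack* if $\sum_{v\in B}\tilde v$ is at most $(1,1-\delta)$ or at most $(1-\delta,1)$.

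**Lemma 5.1.** *The union of $N$ disjoint sets with slack can be packed in polynomial time into at most $N+2cg$ bins.*

*Proof.* First consider the sets whose rounded sum is at most $(1,1-\delta)$. In each cell, let $u_1,\dots,u_k$ be the items that belong to these sets, listed in the order used to form the 1-groups. Remove them all from their sets. For every $i>g$, put $u_{i-g}$ in the former place of $u_i$. At most $g$ items per cell receive no place, and each of them gets a bin of its own.

The item $u_{i-g}$ lies in an earlier 1-group than $u_i$, and in the same cell. Therefore

$$u_{i-g}\le\tilde u_i+(0,\alpha).$$

By (2.1), each set has at most $2/\delta$ places. The true sum of its new contents is thus at most $(1,1-\delta)+(0,2\alpha/\delta)=(1,1)$.

Treat the remaining sets in the same way, with the coordinates exchanged. Each of the two rounds opens at most $cg$ extra bins. ∎

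**5.3 Creating slack.** Every type is large. Hence a set has slack whenever its pattern is a proper submultiset of an admissible pattern.

*Proof of Lemma 3.2.* Consider those sets among $B_1,\dots,B_q$ that have a given pattern $\{t_1,\dots,t_h\}$, with types listed with multiplicity. Suppose there are $k$ of them. Divide them into $\lceil k/(h-1)\rceil$ batches of at most $h-1$ sets. In each batch, remove an item of type $t_i$ from the $i$-th set, for every $i$, and let the removed items form one new set.

Each old set has lost an item, and the pattern of each new set is contained in $\{t_1,\dots,t_{h-1}\}$. So all of these sets have slack. Their number is at most $k+k/(h-1)+1$.

Doing this for each of the $O_\delta(1)$ admissible patterns gives at most $q+\sum_i1/(|B_i|-1)+O_\delta(1)$ disjoint sets with slack. Now apply Lemma 5.1, and note that

$$2cg\le2\delta^2n+2c\le4\delta\,\mathrm{Opt}(J)+O_\delta(1).\qquad∎$$

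## 6 The Approximation Algorithm

**6.1 Filling the patterns.**

*Proof of Lemma 3.3.* Let $B_1^*,\dots,B_m^*$ be the packing, which we do not know, and let $P_1,\dots,P_m$ be its given patterns.

*Pairs.* Let $n_t$ be the number of items of type $t$, and let $a_t$ be the number of them that lie in two-item bins $B_j^*$. We can read $a_t$ from the patterns. Form a graph on $J$ whose edges are the feasible pairs. For each type $t$, add $n_t-a_t$ dummy vertices, each adjacent precisely to the items of type $t$.

The two-item bins $B_j^*$ extend to a perfect matching of this graph, so we can find some perfect matching. Let $M$ be the set of its edges that join two items. The dummies absorb exactly $n_t-a_t$ items of type $t$, so $M$ covers exactly $a_t$ of them. In particular, $M$ consists of $m_2$ feasible pairs.

*Triples.* Regard the indices $1,\dots,m$ as new elements. Form all four-element sets $\{j\}\cup C$, where $C$ is a feasible triple that has pattern $P_j$ and contains no item covered by $M$.

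Let $s$ be the number of three-item bins $B_j^*$ that contain no item covered by $M$. Since $M$ covers $2m_2$ items, $s\ge m_3-2m_2$. These bins give $s$ disjoint members $\{j\}\cup B_j^*$ of our family. By Lemma 2.1 we can select at least $2s/5\ge s/3$ disjoint members. We keep their triples, all of which are feasible. The number of three-item bins whose index is not selected is at most

$$m_3-\frac{m_3-2m_2}{3}=\frac23(m_2+m_3).$$

*Remaining sets.* For each type, we have now used exactly as many items as are contained in the two-item bins and the selected three-item bins of the unknown packing. The unused items therefore have exactly the types required by the remaining patterns. Distribute them into sets with these patterns in any way. These sets are admissible, and those of size one are feasible. ∎

**6.2 Algorithm.**

> **Algorithm 1: asymptotic $(4/3+\epsilon)$-approximation for 2-VP**
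>
> **A. Preprocessing stage.** Glue the small items to obtain $J$ (Section 4.1), and round $J$ (Section 5.1).
>
> **B. Guessing stage.** Enumerate all multisets of nonempty admissible patterns that together contain each type exactly as often as $J$ does. Run stage C for each of them.
>
> **C. Packing stage.**
> - C1. Partition $J$ as in Section 6.1. If the graph has no perfect matching, discard this guess.
> - C2. Make each feasible set a bin, and repair the other sets by Lemma 3.2.
>
> **D. Output.** Convert the best packing found into a packing of $I$ by Lemma 3.1.

**6.3 Analysis.**

**Theorem 1.1 (restated).** *For every fixed $\epsilon>0$, a deterministic polynomial-time algorithm packs any 2-VP instance $I$ into at most $(4/3+\epsilon)\mathrm{Opt}(I)+O_\epsilon(1)$ bins.*

*Proof.* Run Algorithm 1 with $\delta\le\min\{1/8,\epsilon/12\}$ such that $1/\delta$ is an even integer. A guess assigns a multiplicity between $0$ and $|J|$ to each of $O_\delta(1)$ patterns. So there are polynomially many guesses, and each takes polynomial time. Every guess that is not discarded yields a valid packing.

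One of the guesses consists of the patterns of a packing of $J$ into $m=\mathrm{Opt}(J)$ bins. For this guess, Lemma 3.3 gives $m$ admissible sets. The infeasible ones comprise at most $\frac23(m_2+m_3)$ triples and at most $\sum_{h\ge4}m_h$ larger sets. By Lemma 3.2, the number of bins used for $J$ is at most

$$m+\frac12\cdot\frac23(m_2+m_3)+\frac13\sum_{h\ge4}m_h+4\delta m+O_\delta(1)\ \le\ \Bigl(\frac43+4\delta\Bigr)m+O_\delta(1).$$

By Lemma 3.1, the number of bins used for $I$ is at most

$$\Bigl(\frac43+4\delta\Bigr)(1+4\delta)\,\mathrm{Opt}(I)+O_\delta(1)\ \le\ \Bigl(\frac43+12\delta\Bigr)\mathrm{Opt}(I)+O_\delta(1).$$

Since $12\delta\le\epsilon$, the theorem follows. ∎

## 7 Conclusion

For the ratio stated in [2], even the exchanges in Lemma 2.1 are unnecessary. Any maximal disjoint subfamily has at least $s/4$ members, so choosing the triples greedily leaves at most $\frac34(m_2+m_3)$ of them infeasible. The same count then gives the ratio $11/8+\epsilon$, and $11/8<1+\ln(1.5)$.

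Our proof uses two dimensions twice: the directions of small items are linearly ordered, and slack in one coordinate leaves only one coordinate to be handled by linear grouping. It would be interesting to find a similarly elementary argument in higher dimensions, or to get below $4/3$ by choosing the pairs and the larger sets jointly.
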